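# How Many Tokens Survive Entmax Training?

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\alpha$-entmax output layer can give a token probability exactly zero. It is less clear that it will learn to, since the gradient on a wrong token fades as that token nears the edge of the support. We ask how many tokens stay in the support under gradient training. For a single context with $m$ valid continuations and $1<\alpha<2$, the sharp bound from any tie-free initialization is $\max\{m+1,\lceil m/(\alpha-1)\rceil-1\}$, whatever the vocabulary size. Sparsemax, like softmax, can keep the whole vocabulary forever. For any smooth network that converges to a regular interpolating solution, we show that 1.5-entmax almost surely leaves at most $4(R/\gamma)^4$ wrong tokens over the entire training set, where $\gamma/R$ is the normalized margin of the tangent features. An analogous bound holds for every $1<\alpha<2$, with the optimal exponent.

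## 1 Introduction

Peters et al. (2019) replaced softmax in sequence-to-sequence models by **$\alpha$-entmax**, a family running from softmax ($\alpha=1$) to sparsemax ($\alpha=2$; Martins and Astudillo, 2016). Their trained models are very sparse. In translation, 1.5-entmax keeps about 16 of 17,993 target types per step. In inflection, a single string often receives all the probability, which certifies that beam search is exact.

The usual explanation is that entmax *can* output zeros and that its loss has a margin. However, the gradient on the score of a wrong token equals that token's probability. It vanishes just as the token is about to leave the support, and a token may approach zero forever without arriving. The loss converges either way, but the certificate needs exact zeros. **Does training produce them, and how many tokens does it miss?**

We show that training prunes the vocabulary through an **instability**. Wrong tokens jointly push the valid ones up, which raises the threshold for all of them. When many do so at once, the threshold rises faster than the gaps between them close, and it overtakes the lowest. Our contributions are:

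- For one context, we find the **exact maximum number of survivors** (Proposition 2). With one gold token, we also bound the pruning time (Proposition 3).
- We show that this guarantee belongs to the **interior of the entmax family**. It fails for $\alpha=1$, for $\alpha\ge2$, and under weight decay (Proposition 1).
- For **smooth networks** trained by gradient flow, gradient descent or shuffled minibatch SGD, we bound the survivors by a margin or a condition number (Proposition 4). Both bounds are tight up to a factor depending only on $\alpha$ (Proposition 5).

To our knowledge, these are the first bounds on the support size that entmax training produces.

## 2 Background

**Notation.** The vocabulary has $d$ tokens, $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. For $\alpha>1$ we put $q=1/(\alpha-1)$, so $1<\alpha<2$ means $q>1$. The letters $c,C$ denote positive constants that may change between lines.

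**The mapping.** For scores $z\in\mathbb R^d$, the distribution $p=\alpha\text{-entmax}(z)$ is
$$p_j=[z_j/q-\tau]_+^q,$$
with $\tau$ chosen so that $p$ sums to one. Let $s_j=p_j^{2-\alpha}$ on the support and $s_j=0$ elsewhere. The Jacobian is (Peters et al., 2019, Proposition 1)
$$\partial p/\partial z=\operatorname{diag}(s)-ss^\top/\|s\|_1.\tag{1}$$
For $q>1$ the mapping is $C^1$ everywhere, by the implicit function theorem.

**The loss.** For a target distribution $\pi$, the entmax loss is
$$\mathsf L_\alpha(\pi,z)=(p-\pi)^\top z+\mathsf H_\alpha(p)-\mathsf H_\alpha(\pi),\qquad \mathsf H_\alpha(p)=\frac{\sum_j(p_j-p_j^\alpha)}{\alpha(\alpha-1)}.$$
It is convex and nonnegative, has gradient $p-\pi$, and vanishes exactly when $p=\pi$ (Blondel et al., 2020). Up to a constant, it is the expected loss of a gold token drawn from $\pi$.

**Survivors.** A token is *valid* if $\pi_j>0$ and *wrong* otherwise. It **survives** if it has positive probability at arbitrarily late times in training.

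## 3 Sparsity in a Single Context

We first train the scores directly. With $u=z/q$ and time rescaled by $q$, gradient flow is
$$\dot u=\pi-p.\tag{2}$$
There are $m<d$ valid tokens, and $P$ is the total probability of the wrong ones.

### 3.1 When training does not prune

Softmax never prunes. Neither, from a dense start, does sparsemax.

**Proposition 1.**

1. *For $\alpha=2$, if $p(0)$ has full support, then so does $p(t)$ for all $t$.*
2. *The same holds for $\alpha>2$ if there is one valid token and it starts with the highest score.*
3. *For all $\alpha>1$ and $\lambda>0$, the minimizer of $\mathsf L_\alpha(\pi,z)+\frac\lambda2\|z\|^2$ has full support.*

*Proof.* (1) While the support is full, Eq. 1 gives $\dot p=\pi-p$. Hence $p(t)=e^{-t}p(0)+(1-e^{-t})\pi$.

(2) The valid token $y$ stays on top, so $s_l\ge s_y$ for all $l$ while the support is full. For the least likely wrong token $j$,
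$$\dot p_j=\frac{qs_j}{\|s\|_1}\Big(\sum_{l\ne y}s_l(p_l-p_j)-s_y(P+p_j)\Big)\ge-qd\,s_yp_j\ge-qd^{\alpha-1}p_j.$$
So $p_j$ never reaches zero.

(3) At the minimizer, $\lambda z=\pi-p$. If $p_j=0$, then $z_j\ge0$. Every token $l$ in the support then has $z_l>0$, so $\pi_l>p_l$. Summing gives $\sum_l\pi_l>1$, a contradiction. ∎

### 3.2 The exact number of survivors

Strictly between softmax and sparsemax, the vocabulary size drops out.

**Proposition 2.** *Let $1<\alpha<2$ and*
$$K=\max\Big\{m+1,\ \Big\lceil \frac m{\alpha-1}\Big\rceil-1\Big\}.$$
*If the initial scores of the wrong tokens are distinct, then $p(t)$ has at most $K$ nonzeros for all large $t$. Conversely, for each integer $\ell$ with $m<\ell\le\min\{K,d\}$, a nonempty open set of initializations has exactly $\ell$ nonzeros at all times.*

| $\alpha$ | 1 | 5/4 | 4/3 | 3/2 | 2 |
|---|---|---|---|---|---|
| $m=1$ | $d$ | 3 | 2 | 2 | $d$ |
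| $m=5$ | $d$ | 19 | 14 | 9 | $d$ |

*Table 1: Largest number of survivors from a tie-free start, for large $d$.*

The proof is in Appendix A. Heuristically, suppose $k$ wrong tokens lie about $x$ above the threshold. Each falls at speed $x^q$, and the threshold rises at speed $kx^q/m$. So $x$ shrinks at relative rate $(1+k/m)x^{q-1}$. The gaps between these tokens shrink at relative rate $qx^{q-1}$. They can all stay above the threshold only if the gaps shrink faster, that is, if $m+k<qm$.

Ties must be excluded. From $z=0$ with one valid token, all wrong tokens move together and all survive.

### 3.3 Time to prune

**Proposition 3.** *Let $1<\alpha<2$, $m=1$ and $k=\max\{2,\lfloor q\rfloor\}<d$. Suppose the entries of $u(0)$ lie in an interval of length $\rho$, and the $(k-1)$th and $k$th highest wrong entries differ by $\Delta_0>0$. Then $p(t)$ has at most $k$ nonzeros for all*
$$t\ge C\big(1+\Delta_0^{-(q-1)(k+1)/(k+1-q)}\big),$$
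*where $C$ depends only on $\alpha$ and $\rho$.*

For 1.5-entmax, at most one competitor is left after time $O(\Delta_0^{-3})$. We give the proof in Appendix A.3.

## 4 Sparsity in Networks

### 4.1 Setting

Consider $n$ training positions with gold tokens $y_i$, as in teacher forcing. The scores $z_i(\theta)\in\mathbb R^d$ are arbitrary $C^2$ functions of $\theta\in\mathbb R^N$, and $L(\theta)$ is the sum of the $n$ entmax losses.

**Training** is gradient flow on $L$, or minibatch gradient descent with a constant step size $\eta$. In the second case, each epoch visits every position once, in an order chosen independently of the initialization. This includes full-batch descent.

**Tight pairs.** For a pair $a=(i,j)$ with $j\ne y_i$, define the slack and the tangent feature
$$x_a=1+(z_{ij}-z_{iy_i})/q,\qquad g_a=\nabla_\theta(z_{ij}-z_{iy_i}).$$
The threshold at position $i$ is at least $z_{iy_i}/q-1$, so $p_a\le[x_a]_+^q$. Also, $L=0$ exactly when all $x_a\le0$.

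At a zero-loss point, let $T=\{a:x_a=0\}$ be the set of *tight* pairs. If training converges to this point, every surviving wrong pair lies in $T$. The point is **regular** if the vectors $(g_a)_{a\in T}$ are linearly independent.

**Geometry.** At such a point, with $T$ nonempty, put
$$R=\max_{a\in T}\|g_a\|,\qquad\gamma=\max_{\|v\|=1}\min_{a\in T}\langle v,g_a\rangle.$$
Thus $\gamma$ is at least the margin of the whole training set in the tangent features. Let $\mu\ge0$ be the largest constant such that
$$\Big\|\sum_{i,j}c_{ij}\nabla z_{ij}\Big\|^2\ge\mu\sum_{i,j}c_{ij}^2\quad\text{whenever }\sum_jc_{ij}=0\text{ for all }i.$$
It is at least the smallest eigenvalue of the tangent kernel, and $\mu>0$ implies regularity.

### 4.2 Bounding the survivors

Our main result is the following.

**Proposition 4.** *Let $1<\alpha<2$. For discrete training, exclude a countable set of step sizes. For Lebesgue-almost every initialization, if training converges to a regular zero-loss point, then at that point*
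$$|T|\le\Big(\frac{R^2}{(\alpha-1)\gamma^2}\Big)^{1/(2-\alpha)},\tag{3}$$
*and, if $\mu>0$,*
$$|T|\le\frac{2-\alpha}{\alpha-1}\Big(\frac{R^2}{\mu}\Big)^{1/(2-\alpha)}n.\tag{4}$$

*Proof.* Write $k=|T|$. The more general Proposition 6, in Appendix B, shows that almost surely
$$k\le B:=\sup_{x\ge0,\ x\ne0}\ q\,\frac{\big(\sum_a\|g_a\|^2x_a^{q-1}\big)\big(\sum_ax_a^{q+1}\big)}{\big\|\sum_ax_a^qg_a\big\|^2},\tag{5}$$
with sums over $T$. Put $M=\sum_ax_a^q$. Hölder's inequality gives $\sum_ax_a^{q-1}\le k^{1/q}M^{1-1/q}$.

The denominator is at least $\gamma^2M^2$, and $\sum_ax_a^{q+1}\le M^{1+1/q}$. So $k\le qk^{1/q}R^2/\gamma^2$. This is Eq. 3, since $1-1/q=2-\alpha$.

For Eq. 4, take $c_a=x_a^q$ on $T$, zero on other wrong pairs, and balance each row at its gold token. By Cauchy–Schwarz, the denominator is at least $\mu(\sum_ax_a^{2q}+M^2/n)$. The ratio in Eq. 5 is scale invariant and $2q>q+1$, so we may scale $x$ to satisfy
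$$\sum_ax_a^{q+1}=\sum_ax_a^{2q}+M^2/n.$$
Then $M^2/n=\sum_ax_a^q(x_a-x_a^q)\le c_qM$, where $c_q=\max_{t\ge0}(t-t^q)=(q-1)q^{-q/(q-1)}$. Therefore
$$k\le q(R^2/\mu)\,k^{1/q}(c_qn)^{1-1/q},$$
which rearranges to Eq. 4. ∎

For 1.5-entmax the two bounds are $4(R/\gamma)^4$ and $(R^2/\mu)^2n$. Like the perceptron mistake bound (Novikoff, 1962), the first depends on $n$, $d$ and $N$ only through the margin.

**Exact decoding.** A sequence containing no tight pair receives probability exactly one after finitely many epochs. Eq. 3 therefore bounds the number of training sequences on which a beam of width one fails to return the gold output with a certificate of optimality.

**The hypotheses.** For gradient flow, convergence and regularity are automatic in two convex cases. One is training the output matrix on fixed, linearly independent decoder states. The other is binary linear classification of separable data in general position. For any $C^\infty$ network, Sard's theorem shows that adding generic fixed offsets to the $z_{ij}$ makes every zero-loss point regular.

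### 4.3 The exponent is optimal

One might expect $(R/\gamma)^2$ in Eq. 3, as for the perceptron. The larger exponent is necessary.

**Proposition 5.** *Let $1<\alpha<2$ and let $r\ge1$ be an integer. There is a linear model with one position and $r+1$ wrong tokens, all of which survive gradient flow from a nonempty open set of initializations. The limits are regular zero-loss points with*
$$R^2/\gamma^2\le10\,r^{2-\alpha},\qquad R^2/\mu\le12\,r^{2-\alpha}.$$

The construction is in Appendix C. It matches Eq. 3, and $n$ copies with disjoint parameters match Eq. 4, up to factors depending only on $\alpha$.

For $\alpha\ge2$ no such bounds exist. Proposition 1 gives an open set of initializations with $|T|=d-1$, although $n=1$, $R^2=2$, $\mu=1$ and $\gamma\ge1$.

## 5 Related Work

**Sparse outputs.** Blondel et al. (2020) characterize the losses whose mappings can be sparse. Learned supports have been measured in sequence models (Peters et al., 2019; Peters and Martins, 2021) and in expert routers (Brogueira et al., 2026). Varre et al. (2026) show that gradient flow drives softmax attention toward low entropy, a setting without exact zeros.

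**Implicit bias.** With logistic loss, linear classifiers converge in direction to the maximum-margin separator (Soudry et al., 2018). Modified hinge-loss methods do too (Molitor et al., 2019; Lizama, 2020). The closest work to ours is Bao et al. (2025), who prove rates for the value of binary entmax losses and leave their implicit bias open. Such rates do not determine the support.

Our bounds describe a bias unlike margin maximization. A maximum-margin separator can have every constraint tight (Hsu et al., 2021). With one context and one gold token it has $d-1$ tight constraints, whereas 1.5-entmax training leaves at most one.

**Techniques.** Appendix B uses a density function in the sense of Rantzer (2001), and the path-length argument of Łojasiewicz (1984). It passes from local to global null sets as in Lee et al. (2016). Their theorem concerns strict saddles. The points avoided here are global minima with zero Hessian.

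## 6 Conclusion and Future Work

For $1<\alpha<2$, gradient training turns small probabilities into exact zeros, and we gave sharp bounds on the number of tokens it misses.

Our analysis is theoretical and concerns training contexts. It does not cover Adam, dropout or held-out data, so it does not predict the measurements of Peters et al. (2019). In particular, their sparsemax models are sparse, which must be due to effects absent from Eq. 2. Natural next steps are to identify those effects, and to extend Proposition 4 to ambiguous targets.

# Supplementary Material

Throughout, $q>1$.

## A A Single Context

### A.1 Coordinates and two lemmas

Let $S$ be the set of valid tokens and $\bar\tau=\frac1m\sum_{l\in S}(u_l-\pi_l^{1/q})$. For $j\notin S$ and $l\in S$, put
$$x_j=u_j-\bar\tau,\qquad f_l=u_l-\bar\tau-\pi_l^{1/q},\qquad h=\bar\tau-\tau.$$
Then $\sum_lf_l=0$, $p_j=[x_j+h]_+^q$ and $p_l=[\pi_l^{1/q}+f_l+h]_+^q$. Eq. 2 becomes
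$$\dot x_j=-p_j-P/m,\qquad\dot f_l=\pi_l-p_l-P/m.\tag{6}$$
A gap $\Delta=x_a-x_b\ge0$ between two wrong tokens obeys
$$0\le-\dot\Delta=p_a-p_b\le q\,p_a^{1-1/q}\Delta.\tag{7}$$
In particular, wrong tokens keep their order, and positive gaps stay positive.

**Lemma 1.** *Let $w_1\ge\dots\ge w_{k-1}>w_k\ge0$ and $\delta=(w_{k-1}-w_k)/(w_{k-1}+w_k)$. Then*
$$\frac{w_{k-1}^q-w_k^q}{w_{k-1}-w_k}\le q\,\varphi(\delta)\frac{\sum_jw_j^q}{\sum_jw_j},$$
*where $\varphi:(0,1]\to(0,1)$ is continuous and depends only on $q$.*

*Proof.* Take $\varphi(\delta)=\tanh(q\operatorname{artanh}\delta)/(q\delta)$, with $\varphi(1)=1/q$. Strict concavity of $\tanh$ on $[0,\infty)$ gives $\varphi<1$. If the sums run over the last two indices only, equality holds. The ratio of sums is a weighted average of the $w_j^{q-1}$, so including the larger entries cannot decrease it. ∎

**Lemma 2.** *If $V\ge\max_j[x_j]_+$ and $V+\|f\|$ is small enough, then*
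$$P\le C(V+\|f\|)^q,\qquad|h|\le C(\|f\|+V^q),\qquad\tfrac d{dt}\|f\|^2\le-c\|f\|^2+CV^{2q}.$$

*Proof.* If $h>\|f\|$, every valid token has $p_l>\pi_l$. If $h<-\max\{\|f\|,V\}$, then $P=0$ and every valid token has $p_l<\pi_l$. Both contradict normalization. So $|h|\le\max\{\|f\|,V\}$, which gives the first bound.

By the mean value theorem, $p_l-\pi_l=\kappa_l(f_l+h)$ with $c\le\kappa_l\le C$. These terms sum to $-P$, so $|h|\le\|f\|+CP$. This gives the second bound. Finally, using $\sum_lf_l=0$,
$$\tfrac12\tfrac d{dt}\|f\|^2=-\sum_l\kappa_l(f_l+h)^2-hP\le-c(\|f\|^2+mh^2)+|h|P\le-c\|f\|^2+CP^2.$$
Insert the first bound and absorb the term in $\|f\|^{2q}$. ∎

We use Lemma 2 when a set $T$ of $k$ wrong tokens has $x_j\ge0$, and all other wrong tokens have $x_j<0$ and $p_j=0$. With $V=\sum_{j\in T}x_j$, Eq. 6 gives
$$\dot V=-(1+k/m)P.\tag{8}$$
For fixed $\varepsilon\in(0,1]$ and small enough $V>0$, **the condition $\|f\|\le\varepsilon V$ is preserved**. Indeed, at equality,
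$$\tfrac d{dt}(\|f\|^2-\varepsilon^2V^2)\le-c\varepsilon^2V^2+CV^{q+1}<0.$$

### A.2 Proof of Proposition 2

**Upper bound.** The gradient flow of a convex function that attains its minimum converges to a minimizer (Bruck, 1975). Hence $f\to0$, $h\to0$, and each $x_j$ decreases to a nonpositive limit. Let $T$ consist of the $k$ wrong tokens with limit zero. The others eventually leave the support, so Eq. 8 holds for large $t$.

Suppose that $m+k>K$. Equivalently, $k\ge2$ and $1+k/m\ge q$. Let $\Delta=x_a-x_b>0$ be the gap between the two lowest tokens of $T$, so that $\Delta\le V$.

We first show that $h=O(V^q)$. Since $p_a\to0$, Eq. 7 shows that $\Delta$ does not decay exponentially. If $\|f\|>V$ for all large $t$, Lemma 2 would make $\|f\|$, and hence $\Delta$, decay exponentially. So $\|f\|\le V$ at arbitrarily late times, and therefore from some time on. Then $|\dot V|\le CV^q$, and $Q=\|f\|^2/V^{2q}$ satisfies
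$$\dot Q\le-(c-CV^{q-1})Q+C.$$
Thus $Q$ is bounded, and Lemma 2 gives $h=O(V^q)$.

Put $w_j=x_j+|h|$ for $j\in T$. Since $\sum_Tw_j^q\ge k^{1-q}V^q$ and $w_j^q-p_j=O(V^{2q-1})$,
$$\sum_Tw_j=V\big(1+O(V^{q-1})\big),\qquad\sum_Tw_j^q=P\big(1+O(V^{q-1})\big).$$
Convexity of $[\cdot]_+^q$ gives $p_a-p_b\le w_a^q-w_b^q$. By Lemma 1, with $\delta=\Delta/(w_a+w_b)$,
$$-\dot\Delta/\Delta\le q\varphi(\delta)(1+CV^{q-1})P/V.$$
Use $\sigma=-\log V$ as the time variable. It increases strictly to infinity. Eq. 8 and $1+k/m\ge q$ give
$$\frac d{d\sigma}\log\frac\Delta V\ge1-\varphi(\delta)\big(1+Ce^{-(q-1)\sigma}\big).\tag{9}$$
The right side is at least $-Ce^{-(q-1)\sigma}$, which is integrable. So $\Delta/V$, and with it $\delta$, stays bounded away from zero. Then $\varphi(\delta)\le1-c$, and Eq. 9 forces $\Delta/V\to\infty$. This contradicts $\Delta\le V$.

**Sharpness.** Let $k=\ell-m$, so that $k=1$ or $1+k/m<q$. Choose a set $T$ of $k$ wrong tokens, and let $D=\max_Tx_j-\min_Tx_j$. Fix a small $\varepsilon>0$, then a small $V_0>0$. Consider the nonempty open set
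$$0<V<V_0,\quad D<\varepsilon V,\quad\|f\|<\varepsilon V,\quad x_j<-1\text{ for wrong }j\notin T.$$
Here $h=O(\varepsilon V)$ by Lemma 2, so $x_j+h=(V/k)(1+O(\varepsilon))$ on $T$. The support is therefore $S\cup T$, and
$$-\dot V=(1+k/m)(V/k)^{q-1}(1+O(\varepsilon))V,\qquad-\dot D=q(V/k)^{q-1}(1+O(\varepsilon))D.$$
So $V$ decreases but stays positive, and $D/V$ does not increase. (For $k=1$, $D=0$.) The condition on $f$ is preserved, and no $x_j$ increases. The trajectory never leaves the set. ∎

### A.3 Proof of Proposition 3

Here $x_j=1+u_j-u_y$, where $y$ is the valid token. Number the wrong tokens so that $x_1\ge x_2\ge\cdots$, and put $\Delta=x_{k-1}-x_k$. In this proof, constants depend only on $\alpha$ and $\rho$.

While $x_1>1$ we have $P\ge1/2$. So $x_1\le1$ from time $t_0=2\rho$ on, and Eq. 7 gives $\Delta(t_0)\ge e^{-qt_0}\Delta_0$. From then on $p_y>0$, so
$$w_j:=p_j^{1/q}=[x_j-(1-p_y^{1/q})]_+,\qquad0\le1-p_y^{1/q}\le P.$$
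Once $x_k\le0$, the support has at most $k$ tokens forever.

While $x_k>0$, let $V$, $W$ and $P_k$ be the sums of $x_j$, $w_j$ and $p_j$ over $j\le k$. Then
$$\Delta\le V\le k,\qquad0<W\le V\le W+kP,\qquad-\dot V=P_k+kP.$$
Lemma 1 and $w_{k-1}-w_k\le\Delta$ give $-\dot\Delta/\Delta\le qP_k/W$. Hence
$$\frac{d\log\Delta}{d\log V}\le\frac{qP_k}{W}\cdot\frac{W+kP}{P_k+kP}\le\frac q{k+1}+qV^{q-1}.$$
Integrating from $t_0$ yields $V\ge\Delta\ge c\Delta_0V^{q/(k+1)}$. Since $k+1>q$,
$$V\ge c\Delta_0^{(k+1)/(k+1-q)}.$$
On the other hand, $V\le2kP^{1/q}$ gives $\dot V\le-(V/2k)^q$, so $V\le C(t-t_0)^{-1/(q-1)}$. The two bounds are incompatible after the stated time. ∎

## B Avoiding Minima with Many Tight Pairs

The proof has two steps. We expand the loss near a minimum, then construct a finite measure that training cannot contract.

Let $\Psi$ be the map performed by one epoch. It may vary between epochs, but there are finitely many possibilities. For gradient flow, $\Psi$ is the time-one map and $\eta=1$.

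**Lemma 3.** *Let $\theta^\circ$ have zero loss and tight set $T$. Evaluate the $g_a$ at $\theta^\circ$, and put $\xi=\max_a[x_a(\theta)]_+$. As $\theta\to\theta^\circ$,*
$$L=\frac q{q+1}\sum_T[x_a]_+^{q+1}+o(\xi^{q+1}),\qquad\nabla L=\sum_T[x_a]_+^qg_a+o(\xi^q),$$
$$\nabla^2L=\sum_T[x_a]_+^{q-1}g_ag_a^\top+o(\xi^{q-1}),$$
$$\Psi(\theta)=\theta-\eta\nabla L+o(\xi^q),\qquad D\Psi=I-\eta\nabla^2L+o(\xi^{q-1}).$$

*Proof.* Near $\theta^\circ$, pairs outside $T$ have negative slack, and gold tokens have positive probability. For $a=(i,j)$ we have $p_a=[x_a-\varepsilon_i]_+^q$, where
$$0\le\varepsilon_i=1-p_{iy_i}^{1/q}\le1-p_{iy_i}\le d\,\xi^q=o(\xi).$$
So $p_a=[x_a]_+^q+o(\xi^q)$ and $s_a=[x_a]_+^{q-1}+o(\xi^{q-1})$.

As a function of the slacks, $L$ has partial derivatives $qp_a$. Integrating along the segment from $\min\{x,0\}$ to $x$ gives the expansion of $L$, and the chain rule gives that of $\nabla L$. In the Hessian, the rank-one terms of Eq. 1 contribute $O(\xi^{2q-2})$, because $\|s\|_1\ge1$ at each position. Second derivatives of the network contribute $O(\xi^q)$. Both are $o(\xi^{q-1})$. The same expansions hold for each minibatch, with the same $\xi$.

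During an epoch, the parameters therefore move by $O(\xi^q)$, and each slack changes by $o(\xi)$. Thus each minibatch gradient changes by $o(\xi^q)$, and each minibatch Hessian by $o(\xi^{q-1})$. Summing the updates and multiplying their Jacobians gives the last two expansions. For the flow, integrate the differential equation and its variational equation instead. ∎

**Proposition 6.** *Call a regular zero-loss point crowded if $T\neq\emptyset$ and $|T|>B$, with $B$ as in Eq. 5. For gradient flow, and for all but countably many step sizes, the initializations from which training converges to a crowded point form a null set.*

*Proof.* Fix a crowded point $\theta^\circ$ with $k=|T|$, and choose $\beta$ with
$$B<(q+1)\beta<k.$$

**A measure that does not contract.** By Lemma 3 and regularity, $L\asymp\xi^{q+1}$ and $\|\nabla L\|\asymp\xi^q$ near $\theta^\circ$. Where $L>0$, put $\Lambda=\|\nabla L\|^2/L\asymp\xi^{q-1}$. Along the segment from $\theta$ to $\Psi(\theta)$, the gradient changes by $o(\xi^q)$. Hence
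$$\log L(\Psi(\theta))-\log L(\theta)=-\eta(1+o(1))\Lambda.$$
Lemma 3 and the definition of $B$ also give
$$\log\det D\Psi=-\eta\operatorname{tr}\nabla^2L+o(\Lambda)\ge-\eta\Big(\frac B{q+1}+o(1)\Big)\Lambda.$$
So on a small open ball $U$ around $\theta^\circ$, wherever $L>0$,
$$L(\Psi(\theta))^{-\beta}\det D\Psi(\theta)\ge L(\theta)^{-\beta},\tag{10}$$
$$0<L(\Psi(\theta))\le L-cL^{2q/(q+1)},\qquad\|\Psi(\theta)-\theta\|\le CL^{q/(q+1)}.\tag{11}$$
Shrink $U$ so that $\|D\Psi-I\|<1/2$, which makes $\Psi$ injective on $U$. By regularity, we may also assume that $x_T=(x_a)_{a\in T}$ extends to a bi-Lipschitz coordinate system on $U$.

Define $d\nu=L^{-\beta}d\theta$ on $\{L>0\}$. By Eq. 10 and a change of variables, $\nu(\Psi(A))\ge\nu(A)$ for every Borel set $A\subset U\cap\{L>0\}$.

**A region of finite measure.** Fix a starting epoch. Consider the Borel set of points whose trajectory from that epoch stays in $U$ and converges to a point with $x_T=0$. Those with $L=0$ do not move, so they lie in the null set $U\cap\{x_T=0\}$. Let $A$ be the rest.

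By Eq. 11 and concavity of $t\mapsto t^{1/(q+1)}$,
$$L(\theta)^{1/(q+1)}-L(\Psi(\theta))^{1/(q+1)}\ge c\|\Psi(\theta)-\theta\|.$$
Summing over epochs, each point of such a trajectory is within $CL^{1/(q+1)}$ of its limit. So $A$ and all its forward images lie in
$$E=\{\theta\in U:L>0,\ \|x_T\|\le CL^{1/(q+1)}\}.$$
Because $(q+1)\beta<k$,
$$\nu(E)\le C\int_U\|x_T\|^{-(q+1)\beta}\,d\theta<\infty.$$
By Eq. 11, the loss after $t$ epochs is at most some $\varepsilon_t\to0$, uniformly on $A$. Therefore
$$\nu(A)\le\nu(E\cap\{L\le\varepsilon_t\})\longrightarrow0.$$
The density of $\nu$ is positive, so $A$ is Lebesgue null.

**From local to global.** For each $T$, countably many such balls cover the crowded points with tight set $T$. A trajectory converging to one of these points eventually stays in one of the balls. It thus meets one of countably many null sets. It remains to check that updates pull null sets back to null sets.

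Flow maps are local diffeomorphisms, so they do. The update for a minibatch with loss $L_b$ has Jacobian $I-\eta\nabla^2L_b$. At each $\theta$, this is singular for at most $N$ values of $\eta$. Since Lebesgue measure is $\sigma$-finite, the singular set has positive measure for only countably many $\eta$. For any other step size, each update is a local diffeomorphism off a null set, which suffices. ∎

## C Proof of Proposition 5

**Construction.** Let $e_1,\dots,e_r,v,w$ be an orthonormal basis of $\mathbb R^{r+2}$, and let $\varepsilon=r^{-(2-\alpha)/2}$. Give the gold token score zero. Give wrong token $a\in\{0,\dots,r\}$ the score $\langle g_a,\theta\rangle$, where
$$g_0=\varepsilon(w-v),\qquad g_j=e_j+\varepsilon v\quad(1\le j\le r).$$
These vectors are independent, and $R^2\le2$. The unit vector $(v+2w)/\sqrt5$ shows that $\gamma^2\ge\varepsilon^2/5$.

For coefficients $c_a$, put $b=\sum_{j\ge1}c_j-c_0$. Then
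$$\Big\|\sum_ac_ag_a\Big\|^2=\sum_{j\ge1}c_j^2+\varepsilon^2(b^2+c_0^2).$$
The balancing gold coefficient is $-(b+2c_0)$, whose square is at most $5(b^2+c_0^2)$. Hence $\mu\ge\varepsilon^2/6$. This gives both stated ratios.

**All tokens survive.** Let $G$ be the Gram matrix of the $g_a$. Under gradient flow the slacks obey $\dot x=-Gp/q$. As in Lemma 3, $p_a=[x_a]_+^q+O(\|x\|^{2q-1})$ for small $x$.

Let $\lambda(t)>0$ solve $\dot\lambda=-\lambda^q/q$. Put $\zeta=x/\lambda$ and $d\sigma=\lambda^{q-1}dt/q$. For bounded positive $\zeta$, with powers taken entrywise,
$$d\zeta/d\sigma=\zeta-G\zeta^q+O(\lambda^{q-1}).\tag{12}$$
Take $\zeta^\star=(r^{1/q},1,\dots,1)$. We have $\sum_a(\zeta_a^\star)^qg_a=\sum_je_j+r\varepsilon w$ and $r\varepsilon^2=r^{1/q}$. So $G(\zeta^\star)^q=\zeta^\star$, and $\zeta^\star$ is an equilibrium of Eq. 12 without its error term.

The linearization there is $I-qGD$, where $D=\operatorname{diag}(\varepsilon^{-2},1,\dots,1)$. The matrix $GD$ is similar to $D^{1/2}GD^{1/2}$, the Gram matrix of $w-v$ and the $e_j+\varepsilon v$. This is the identity plus a positive semidefinite matrix. So every eigenvalue of the linearization is at most $1-q<0$.

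A quadratic Lyapunov function now gives a small ellipsoid around $\zeta^\star$, inside the positive orthant, on whose boundary the unperturbed field points strictly inward. If $\lambda(0)$ is small, the ellipsoid is forward invariant for Eq. 12 as well.

The map $\theta\mapsto x$ is affine and onto, so a nonempty open set of initializations starts inside the ellipsoid. From these, $x_a\asymp\lambda\to0$ and $p_a\asymp\lambda^q>0$ for every $a$ and all $t$. Finally, $\|\dot\theta\|=O(\lambda^q)$ is integrable. So $\theta$ converges to a zero-loss point at which all $r+1$ pairs are tight. ∎
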